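# A Short Proof of the Minimax Rates for Differentially Private CVaR Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansouri (2026) showed that private learning of conditional value-at-risk (CVaR) over $M$ predictors has minimax excess risk
$$\Theta\Bigl(B\min\Bigl\{1,\sqrt{\tfrac{\log(2M)}{n\tau}}+\tfrac{\log(2M)}{\varepsilon n\tau}\Bigr\}\Bigr),$$
and that scalar estimation has the same rate without the logarithms. This note gives an elementary, self-contained proof of both results, including their extensions to approximate differential privacy. For the upper bounds, CVaR is written as an integral over loss levels, so that only a binomial count has to be controlled at each level. The lower bounds all follow from one lemma about two coins. The constants are explicit, and every $\varepsilon>0$ is covered.

**Notation.** Logarithms are natural. For sample size $n\ge1$, tail mass $\tau\in(0,1]$, and privacy parameter $\varepsilon>0$, put
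$$m=n\tau,\qquad r(L)=\min\Bigl\{1,\ \sqrt{\frac Lm}+\frac{L}{\varepsilon m}\Bigr\}.$$

## 1 Introduction

CVaR scores a random loss by its worst $\tau$ fraction of outcomes. For $X\in[0,B]$, it is given by the formula of Rockafellar and Uryasev (2000),
$$\rho_\tau(X)=\inf_{\eta\in[0,B]}\Bigl\{\eta+\frac1\tau\,\mathbb E(X-\eta)_+\Bigr\}.\tag{1}$$

Two problems are considered, each with $n$ iid records under $(\varepsilon,\delta)$-differential privacy (DP). The first is to estimate $\rho_\tau(X)$. The second is to select, among $M\ge2$ predictors, one whose loss has nearly minimal CVaR. Their minimax risks, defined in Section 2.3, are denoted $\mathfrak R^{\mathrm{scal}}$ and $\mathfrak R(M)$. Mansouri (2026, Theorems 3.4 and 4.5) determined both up to constants, the finite-class rate being the main theorem of that paper.

**Main message.** Both rates reduce to direct calculations with Bernoulli variables. The proof needs no empirical-process theory, concentration of sample quantiles, Fano inequality, or group-privacy lemma.

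**Why the threshold can be removed.** The empirical minimizer in (1) depends on the data. The original proof therefore bounds deviations for all $\eta$ simultaneously, and localizes the bound to obtain the right power of $\tau$. Carrying out the minimization first gives
$$\rho_\tau(X)=\int_0^B\min\{1,\mathbb P(X>t)/\tau\}\,dt.$$
An integral over levels commutes with expectation, so the levels can be treated one at a time. At a level exceeded with probability $p$, the plug-in error is at most $|\widehat p-p|/\max\{p,\tau\}$. This quantity has second moment at most $1/(n\tau)$ for every $p$.

### 1.1 Contributions

The rates are Mansouri's. The contribution is a simpler proof, which gives them in the following explicit form.

1. For scalar estimation (Theorem 3.3),
$$\frac B{192}\,r(1)\le\mathfrak R^{\mathrm{scal}}\le B\,r(1).$$
2. For finite classes of every size $M\ge2$ (Theorem 4.2),
$$\frac B{96}\,r(\log 2M)\le\mathfrak R(M)\le4B\,r(\log 2M).$$

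**Pure and approximate DP.** The upper bounds are attained with $\delta=0$. The lower bounds hold for every $\delta\ge0$ such that
$$\delta\,\sqrt M\,\min\Bigl\{m,\frac{\log M}{\varepsilon}\Bigr\}\le\frac12,\tag{2}$$
with $M=2$ in the scalar problem. The end of Section 4 checks that the small-$\delta$ regimes of the original theorems are covered.

*Table 1. Ingredients of the two proofs.*

| Step | Mansouri (2026) | This note |
|---|---|---|
| Scalar sampling error | Bracketing entropy, a bracketing maximal inequality, and a local Rademacher theorem | The variance of a binomial |
| Sampling error over $M$ predictors | The same, then a union bound and tail integration | The expected maximum of $M$ binomial deviations |
| Statistical lower bounds | Le Cam's method in two regimes; an imported Fano–Assouad bound, a tail embedding, and a coupling | Cauchy–Schwarz for two coins |
| Privacy lower bounds | Two further constructions, group privacy with truncation, and a separate case for small $M$ | A linear recursion for the same two coins |

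### 1.2 Related work

**Concentration of empirical CVaR.** Deviation bounds for bounded losses go back to Brown (2007) and Wang and Gao (2010). Mhammedi, Guedj, and Williamson (2020) reduce one deviation direction to mean estimation through the dual representation and an auxiliary estimator. Wang, Kallus, and Sun (2023, Appendix C) give a simplified proof that allows atoms, using the quantile integral for CVaR and concentration of uniform order statistics.

**Integration over levels.** The integral above is the classical representation of CVaR as a distortion risk measure in the sense of Wang (1996). The closest earlier use is by Thomas and Learned-Miller (2019), who combine it with a confidence band of constant width for the distribution function. That gives a worst-case error of order $1/(\tau\sqrt n)$. Integrating binomial standard deviations is the standard way to bound the empirical Wasserstein distance on the line (Bobkov and Ledoux, 2019), and the normalization $\max\{p,\tau\}$ is familiar from relative approximations (Har-Peled and Sharir, 2011). Lemma 3.1 combines these ideas to obtain $1/\sqrt{n\tau}$ in both directions at once.

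**Private mechanisms and lower bounds.** As in Mansouri (2026), the algorithms are the Laplace mechanism (Dwork et al., 2006) and the exponential mechanism (McSherry and Talwar, 2007). The lower bound is a packing argument in the style of Hardt and Talwar (2010). Hiding one biased coordinate is a standard construction for selection problems (see Ullman, 2018), and Bernoulli instances for CVaR appear in Wang, Kallus, and Sun (2023) and Mansouri (2026). The private half of Lemma 3.2 is a version of Lemma 6.1 of Karwa and Vadhan (2018), with their coupling replaced by a hybrid argument.

The private Fano inequality of Acharya, Sun, and Zhang (2021) also produces a statistical term and a privacy term from one family. It is stated for pure DP, however, and its statistical term is vacuous at $M=2$. None of the results cited in this section is assumed below.

## 2 Preliminaries

Dividing the losses by $B$ divides every risk by $B$ and does not affect privacy. From now on $B=1$, except in the statements of Theorems 3.3 and 4.2.

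### 2.1 Differential privacy

Write $S\sim S'$ when two datasets of size $n$ agree in all but at most one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$
for every $S\sim S'$ and every event $E$. The case $\delta=0$ is called $\varepsilon$-DP.

### 2.2 CVaR

**Lemma 2.1 (Integral over levels).** *If $X\in[0,1]$ and $p(t)=\mathbb P(X>t)$, then*
$$\rho_\tau(X)=\int_0^1\min\{1,p(t)/\tau\}\,dt.$$
*In particular, a $\operatorname{Bernoulli}(q)$ loss with $q\le\tau$ has CVaR $q/\tau$.*

*Proof.* The objective in (1) equals $\int_0^\eta1\,dt+\int_\eta^1p(t)/\tau\,dt$, which is at least the stated integral. Since $p$ is nonincreasing, equality holds at $\eta=\inf\{t\in[0,1]:p(t)\le\tau\}$. ∎

### 2.3 Learning objective

Let $S=(Z_1,\dots,Z_n)\sim P^n$. The scalar minimax risk is
$$\mathfrak R^{\mathrm{scal}}=\inf_{\mathcal A}\sup_P\ \mathbb E\,|\mathcal A(S)-\rho_\tau(Z_1)|,$$
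where $P$ ranges over distributions on $[0,1]$ and $\mathcal A$ over real-valued $(\varepsilon,\delta)$-DP algorithms.

For a class $\mathcal F$ with loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$, let $\rho(f)$ and $\widehat\rho(f)$ be the CVaR of $\ell(f;Z)$ under $P$ and under the empirical distribution of $S$. The finite-class minimax risk is
$$\mathfrak R(M)=\sup_{(\mathcal Z,\mathcal F,\ell):\,|\mathcal F|=M}\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\Bigl[\rho(\mathcal A(S))-\min_{f\in\mathcal F}\rho(f)\Bigr],$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms with values in $\mathcal F$.

## 3 Sensitivity and scalar CVaR estimation

### 3.1 Sensitivity and error of empirical CVaR

Let $X_1,\dots,X_n$ be iid copies of $X\in[0,1]$, with population CVaR $\rho$ and empirical CVaR $\widehat\rho$. Define
$$p(t)=\mathbb P(X>t),\qquad\widehat p(t)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i>t\},\qquad Y(t)=\frac{\widehat p(t)-p(t)}{\max\{p(t),\tau\}}.$$

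**Lemma 3.1 (Reduction to one level).** *Replacing one record moves $\widehat\rho$ by at most $1/m$, and*
$$|\widehat\rho-\rho|\le\int_0^1|Y(t)|\,dt.\tag{3}$$
*For each $t$, $Y(t)$ is a sum of independent centered variables $\xi_1,\dots,\xi_n$ with*
$$|\xi_i|\le\frac1m,\qquad\sum_{i=1}^n\mathbb E\,\xi_i^2\le\frac1m.\tag{4}$$

*Proof.* Lemma 2.1, applied to the empirical distribution, gives $\widehat\rho=\int_0^1\min\{1,\widehat p(t)/\tau\}\,dt$. One record moves each $\widehat p(t)$ by at most $1/n$, which proves the first claim.

Fix $t$ and drop it from the notation. If $p\le\tau$, the integrands for $\widehat\rho$ and $\rho$ differ by at most $|\widehat p-p|/\tau=|Y|$. If $p>\tau$, they differ by
$$(1-\widehat p/\tau)_+\le(1-\widehat p/p)_+\le|Y|.$$
This proves (3). For (4), take $\xi_i=(\mathbf 1\{X_i>t\}-p)/(n\max\{p,\tau\})$. Then $|\xi_i|\le1/(n\tau)$, and
$$\sum_i\mathbb E\,\xi_i^2=\frac{p(1-p)}{n\max\{p,\tau\}^2}\le\frac1{n\tau}.\qquad∎$$

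### 3.2 A lower bound for two coins

The next lemma will be applied with $g(x)$ equal to the probability that a private algorithm takes a given action on the bit string $x$. It says that an action which is unlikely under one coin cannot be nearly certain under a nearby coin.

**Lemma 3.2 (Two coins).** *Let $M\ge2$ and assume (2). Put*
$$\Delta=\frac{r(\log 2M)}{16},\qquad q_0=\frac\tau2,\qquad q_1=\frac\tau2-\tau\Delta,$$
*and let $\mathbb E_k$ denote expectation over $n$ independent $\operatorname{Bernoulli}(q_k)$ bits. Suppose $g:\{0,1\}^n\to[0,1]$ satisfies*
$$g(x)\le e^\varepsilon g(x')+\delta\qquad\text{whenever }x\sim x'.\tag{5}$$
*If $\mathbb E_0\,g\le1/M$, then $\mathbb E_1\,g\le5/6$.*

*Proof.* Write $L=\log(2M)\le2\log M$, $r=r(L)$, and $v=q_0-q_1=\tau r/16$.

*Case 1: $r\le2\sqrt{L/m}$.* Let $W$ be the likelihood ratio of the $q_1$-sample to the $q_0$-sample. Since $q_0(1-q_0)\ge\tau/4$,
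$$\mathbb E_0W^2=\Bigl(1+\frac{v^2}{q_0(1-q_0)}\Bigr)^n\le e^{mr^2/64}\le e^{L/16}\le M^{1/8}.$$
By Cauchy–Schwarz and $g^2\le g$,
$$\mathbb E_1\,g=\mathbb E_0[Wg]\le\sqrt{M^{1/8}/M}\le2^{-7/16}<\frac56.$$

*Case 2: $r>2\sqrt{L/m}$.* The definition of $r$ forces $\sqrt{L/m}<L/(\varepsilon m)$. Hence $r\le2L/(\varepsilon m)$ and $\varepsilon<\sqrt{L/m}<1/2$. It follows that $e^\varepsilon-1\le2\varepsilon$ and
$$nv=\frac{mr}{16}\le\frac14\min\Bigl\{m,\frac{\log M}\varepsilon\Bigr\}.\tag{6}$$

Change the coins one at a time. Let $a_i$ be the mean of $g$ over independent bits, of which the first $i$ have bias $q_1$ and the rest have bias $q_0$. Fix $i\ge1$, and let $g_0$ and $g_1$ be this mean with bit $i$ set to $0$ and to $1$. Then
$$a_{i-1}=(1-q_0)g_0+q_0g_1,\qquad a_i=a_{i-1}+v(g_0-g_1).$$
Averaging (5) over the other bits gives
$$|g_0-g_1|\le(e^\varepsilon-1)\min\{g_0,g_1\}+\delta\le2\varepsilon a_{i-1}+\delta.$$
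Thus $a_i\le(1+2\varepsilon v)a_{i-1}+v\delta$. Iterating, and then using (6) and (2),
$$\mathbb E_1\,g=a_n\le e^{2\varepsilon nv}(a_0+nv\delta)\le\sqrt M\Bigl(\frac1M+nv\delta\Bigr)\le\frac1{\sqrt2}+\frac18<\frac56.\qquad∎$$

### 3.3 The scalar rate

**Theorem 3.3 (Scalar minimax rate).** *Let $\varepsilon>0$, and let $\delta\ge0$ satisfy (2) with $M=2$. For observations in $[0,B]$,*
$$\frac B{192}\,r(1)\le\mathfrak R^{\mathrm{scal}}\le B\,r(1).$$

*Proof. Upper bound.* Add noise with density proportional to $e^{-\varepsilon m|y|}$ to $\widehat\rho$, and project the result onto $[0,1]$. A shift of at most $1/m$ changes this density by a factor of at most $e^\varepsilon$, so the estimator is $\varepsilon$-DP. By (3) and (4),
$$\mathbb E|\widehat\rho-\rho|\le\int_0^1\sqrt{\mathbb E\,Y(t)^2}\,dt\le\frac1{\sqrt m}.$$
The noise has mean absolute value $1/(\varepsilon m)$. Projection does not increase the error and caps it at $1$. The risk is therefore at most $r(1)$.

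*Lower bound.* Take the coins of Lemma 3.2 with $M=2$. Their CVaR values are $\frac12$ and $\frac12-\Delta$. For an $(\varepsilon,\delta)$-DP estimator $\mathcal A$, the function
$$g(x)=\mathbb P\bigl(\mathcal A(x)\le\tfrac12-\tfrac\Delta2\bigr)$$
satisfies (5). The risk is at least $\frac\Delta2\,\mathbb E_0\,g$ under $q_0$, and at least $\frac\Delta2(1-\mathbb E_1\,g)$ under $q_1$. By the lemma, either $\mathbb E_0\,g>1/2$ or $1-\mathbb E_1\,g\ge1/6$. One of the two risks is therefore at least $\Delta/12=r(\log4)/192\ge r(1)/192$. ∎

## 4 Finite-class private CVaR learning

For a finite class, the maximum over predictors is moved inside the integral (3). It is then bounded at each level by the usual exponential-moment argument (Boucheron, Lugosi, and Massart, 2013, Section 2.5).

**Lemma 4.1 (Uniform convergence).** *If $|\mathcal F|=M$ and $L=\log(2M)$, then for every $P$,*
$$\mathbb E\max_{f\in\mathcal F}|\widehat\rho(f)-\rho(f)|\le2\sqrt{L/m}.$$

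*Proof.* The left side is at most $1$, so assume $L\le m$. Let $Y_f(t)$ be the variable of Lemma 3.1 for the loss $\ell(f;Z)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (4) gives
$$\mathbb E\,e^{\lambda Y_f(t)}\le\prod_{i=1}^n\bigl(1+\lambda^2\,\mathbb E\,\xi_i^2\bigr)\le e^{\lambda^2/m}\qquad\text{for }|\lambda|\le m.\tag{7}$$
Take $\lambda=\sqrt{Lm}\le m$. By Jensen's inequality, for each $t$,
$$\mathbb E\max_f|Y_f(t)|\le\frac1\lambda\log\sum_f\mathbb E\bigl[e^{\lambda Y_f(t)}+e^{-\lambda Y_f(t)}\bigr]\le\frac L\lambda+\frac\lambda m=2\sqrt{L/m}.$$
By (3), $\max_f|\widehat\rho(f)-\rho(f)|\le\int_0^1\max_f|Y_f(t)|\,dt$. Taking expectations finishes the proof. ∎

**Theorem 4.2 (Finite-class minimax rate).** *Let $M\ge2$ and $\varepsilon>0$, and let $\delta\ge0$ satisfy (2). For losses in $[0,B]$,*
$$\frac B{96}\,r(\log 2M)\le\mathfrak R(M)\le4B\,r(\log 2M).$$

*Proof. Upper bound.* Draw $\widehat f$ from the distribution $\pi(f)\propto e^{-\beta\widehat\rho(f)}$, where $\beta=\varepsilon m/2$. By Lemma 3.1, replacing one record changes each weight, and hence their sum, by a factor of at most $e^{\varepsilon/2}$. The learner is therefore $\varepsilon$-DP.

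Let $D(f)=\widehat\rho(f)-\min_{f'}\widehat\rho(f')$. The sum of the weights is at least the largest weight, so $\pi(f)\le e^{-\beta D(f)}$. Hence
$$\mathbb E[D(\widehat f)\mid S]\le\frac1\beta\sum_f\pi(f)\log\frac1{\pi(f)}\le\frac{2\log M}{\varepsilon m}.$$
Together with Lemma 4.1, this gives
$$\mathbb E\Bigl[\rho(\widehat f)-\min_f\rho(f)\Bigr]\le2\,\mathbb E\max_f|\widehat\rho(f)-\rho(f)|+\mathbb E\,D(\widehat f)\le4\sqrt{\frac{\log(2M)}m}+\frac{2\log M}{\varepsilon m}.$$
The excess risk is also at most $1$, so it is at most $4r(\log 2M)$.

*Lower bound.* Let $\mathcal Z=\{0,1\}^M$, $\mathcal F=\{1,\dots,M\}$, and $\ell(j;z)=z_j$. Take $\Delta,q_0,q_1$ from Lemma 3.2. Let $P_0$ have independent $\operatorname{Bernoulli}(q_0)$ coordinates, and obtain $P_j$ by lowering the bias of coordinate $j$ to $q_1$. Under $P_j$, predictor $j$ has CVaR $\frac12-\Delta$ and every other predictor has CVaR $\frac12$.

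Given an $(\varepsilon,\delta)$-DP learner, choose an index $j$ that it outputs with probability at most $1/M$ when $S\sim P_0^n$. View $S$ as an $n\times M$ matrix whose rows are the records. Let $g(x)$ be the probability of output $j$ when column $j$ equals $x$ and all other entries are independent $\operatorname{Bernoulli}(q_0)$ bits.

With the other columns fixed, changing one bit of $x$ changes one record. Averaging the privacy inequality over those columns gives (5). Since $\mathbb E_0\,g\le1/M$, Lemma 3.2 shows that under $P_j^n$ the learner outputs $j$ with probability $\mathbb E_1\,g\le5/6$. Its expected excess risk under $P_j$ is therefore at least $\Delta/6=r(\log 2M)/96$. ∎

**Approximate-DP regime.** The conditions in Mansouri (2026, Theorems 3.2 and 4.4) are
$$\delta\le\frac{c_2}{\lceil4c_1\min\{m,1/\varepsilon\}\rceil}\qquad\text{and}\qquad\delta\le\frac{c'}{\sqrt M\,\lceil4c_0\min\{m,(\log M)/\varepsilon\}\rceil},$$
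for some universal constants. With $c_0=c_1=1/4$, $c_2=1/3$, and $c'=1/2$, the first implies (2) for $M=2$ and the second implies (2).

Every other choice of these constants is covered as well. If the right side of (2) is multiplied by $K\ge1$, divide $\Delta$, and hence $v$, by $K$. The bound on $\mathbb E_0W^2$ remains valid, and the bound on $nv$ in (6) gains a factor $1/K$. Thus Lemma 3.2 still holds, and both lower bounds lose only the factor $K$.

## 5 Discussion

The proof bypasses the high-probability bound of Mansouri (2026, Lemma 4.1), but that bound also follows. For $0\le\lambda\le m$, Jensen's inequality in (3) and the estimate (7) give $\mathbb E\,e^{\lambda|\widehat\rho-\rho|}\le2e^{\lambda^2/m}$. Markov's inequality with $\lambda=ms/2$ then yields
$$\mathbb P(|\widehat\rho-\rho|>s)\le2e^{-n\tau s^2/4},\qquad0\le s\le1,$$
for every distribution on $[0,1]$, with or without atoms.

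The same paper contains separate results for convex Lipschitz losses, obtained by reductions to and from private stochastic convex optimization. They are not part of the two minimax theorems and are not reproved here.

## 6 Conclusion

The scalar and finite-class rates follow from two elementary facts. At each loss level, the plug-in error is dominated by a normalized binomial deviation with second moment at most $1/(n\tau)$. Conversely, a change of $\tau\Delta$ in a coin of bias $\tau/2$ moves its CVaR by $\Delta$, and a private algorithm cannot reliably locate that change among $M$ coins when $\Delta=r(\log 2M)/16$.
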